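# Necessary and Sufficient Conditions for Robust Consensus of Linear Multi-Agent Systems under Input Constraints and Uncertainties on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one static gain makes identical linear agents, which are not asymptotically stable, reach global consensus on a fixed directed graph despite unknown, nonidentical, continuous and time-invariant input nonlinearities. First, for nonlinearities in given closed sectors, a gain exists if and only if the graph has a spanning tree and the agents are stabilizable through the inputs whose sectors exclude zero. The gain is obtained from one LMI of the size of a single agent. Next, we consider sign-preserving, linearly bounded nonlinearities that satisfy a doubling condition. These include sector uncertainties followed by saturations of unknown level and bounded asymmetry. A relative Lipschitz condition is added when the agents have both zero and nonzero imaginary eigenvalues. For this class, consensus with uniformly bounded overshoot is achievable if and only if the graph has a spanning tree and the agents are stabilizable and neutrally stable. Finally, examples with explicit gains are given.

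## 1 Introduction

Consensus is a basic task for multi-agent systems (MASs): the agents must agree on a trajectory while each sees only its neighbors [2]. In practice, actuators saturate, their characteristics are poorly known, and they differ between agents. One would therefore like to know when the standard linear protocol can be tuned to tolerate these effects.

Nguyen, Narikiyo and Kawanishi [1] modeled the actuators by nonidentical sector-bounded functions. Their main theorem is a sufficient linear matrix inequality (LMI) condition for undirected graphs, and a second theorem concerns unweighted directed cycles. Later matrix inequality conditions cover nonlinear couplings [3] and optimal coordination [4] on undirected graphs, and event-triggered consensus with agent-dependent gains on directed graphs [5]. These conditions are also only sufficient.

For saturated inputs, global consensus by static linear protocols is known for neutrally stable or passive agents on undirected or detailed balanced graphs [6, 7]. General directed graphs have been treated for first-order agents [8], also with nonidentical nonlinearities [9, 10]. For neutrally stable agents on general directed graphs, the protocols of [11] are dynamic, exchange controller states, and use the saturated input as a known signal.

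This paper keeps the static protocol of [1], allows any fixed weighted directed graph, and makes three contributions.

First, Theorem 1 replaces the sufficient conditions of [1] by a necessary and sufficient one, for the same nonlinearities. The graph need not be balanced, the agents may be exponentially unstable, and the sectors may be arbitrarily wide.

Second, Theorem 2 treats saturation and uncertainty together, under conditions (4a)–(4c) below. For stabilizable, neutrally stable agents on a graph with a spanning tree, one gain achieves global consensus for the entire class, with overshoot and control effort bounded independently of the saturation levels. These hypotheses on the agents and the graph are also necessary for that conclusion. To our knowledge, the sufficiency is new even for harmonic oscillators with unequal saturation levels.

Third, Proposition 1 shows that Theorem 2 fails for time-varying nonlinearities. Thus a common quadratic Lyapunov function, as used in [1], cannot prove it.

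Several tools are borrowed. Integral Lyapunov functions go back to Lur'e and Postnikov [12] and are used for first-order networks in, e.g., [13]. The state splitting in Theorem 1 comes from sliding mode control [14]. Averaging over the free motion was applied to linear neutrally stable networks by Tuna [15], and testing a Lyapunov function at sampling instants follows [16]. The main new step is to make the averaging uniform over all states and over nonlinearities of unrelated magnitudes.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\otimes$ is the Kronecker product, $\mathbf 1$ is the all-ones vector, $\mathrm i$ is the imaginary unit, and $\mathrm{sym}(M)=M+M^T$. A matrix $A$ is *neutrally stable* if $\sup_{t\ge0}\|e^{At}\|<\infty$.

## 2 Problem Setting

### 2.1 Graph Theory

The graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian $\mathcal L=[\ell_{ij}]$ is defined by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. A *root* is an agent whose information reaches all others, and $\mathcal G$ has a *spanning tree* if a root exists.

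We use the following standard facts (see [17] for M-matrices). If there is no spanning tree, there are two disjoint nonempty groups of agents, neither of which hears any agent outside itself. If there is one, then $\ker\mathcal L=\mathrm{span}\{\mathbf 1\}$, and listing the set $\mathcal R$ of roots first gives
$$\mathcal L=\begin{bmatrix}L_1&0\\L_{21}&L_2\end{bmatrix}.$$
Here $L_1$ is the Laplacian of a strongly connected graph, so $\pi^TL_1=0$ for a positive vector $\pi$. The block $L_2$, if present, is a nonsingular M-matrix, so $\mathrm{sym}(QL_2)\succ0$ for some diagonal $Q\succ0$.

**Lemma 1.** *Let $\mathcal G$ have a spanning tree and let $\theta\in(0,1]$. There are $p_1,\dots,p_N,\gamma>0$ with the following property. If $\xi\in\mathrm{range}(\mathcal L\otimes I_d)$, and $g_i\in\mathbb R^d$ satisfy $g_i^T\xi_i\ge\theta\|g_i\|\|\xi_i\|$, with $g_i=0$ whenever $\xi_i=0$, then*
$$\sum_{i,j}p_i\ell_{ij}\,g_i^Tg_j\ge\gamma\sum_ip_i\|g_i\|^2.\tag{1}$$

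**Proof.** Let $M=\|g_o\|=\max_{i\in\mathcal R}\|g_i\|$ with $o\in\mathcal R$, and let $\Delta=\max_{i\in\mathcal R}\|g_i-g_o\|$. Suppose that $\Delta<\theta M/2$. Then every $i\in\mathcal R$ has $\|g_i\|>M/2$, hence $\xi_i\ne0$, and
$$g_o^T\xi_i\ge(\theta\|g_i\|-\Delta)\|\xi_i\|>0.$$
This contradicts $\sum_{i\in\mathcal R}\pi_i\xi_i=0$. Therefore $\Delta\ge\theta M/2$.

Since $\pi^TL_1=0$,
$$\sum_{i,j\in\mathcal R}\pi_i\ell_{ij}g_i^Tg_j=\frac12\sum_{i,j\in\mathcal R}\pi_ia_{ij}\|g_i-g_j\|^2 .$$
By the Cauchy–Schwarz inequality along a path, the right side is at least a fixed positive multiple of $\Delta^2$. It is thus at least $\gamma'\|g_{\mathcal R}\|^2$, with $\gamma'>0$ depending only on $\mathcal L$ and $\theta$.

Let $g_{\mathcal F}$ collect the remaining $g_i$, and let $p$ consist of $\pi$ and the diagonal of $\tau Q$. The left side of (1) is at least
$$\gamma'\|g_{\mathcal R}\|^2+\tau\gamma''\|g_{\mathcal F}\|^2-\tau\|QL_{21}\|\|g_{\mathcal R}\|\|g_{\mathcal F}\|$$
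for some $\gamma''>0$. This form is positive definite for small $\tau>0$. ∎

### 2.2 Problem Description

As in [1], the agents and the protocol are
$$\dot x_i=Ax_i+Bu_i,\qquad u_{i,k}=f_{i,k}(z_{i,k}),\qquad z_i=K\xi_i,\qquad \xi_i=\sum_j\ell_{ij}x_j,\tag{2}$$
with $x_i\in\mathbb R^n$ and $u_i,z_i\in\mathbb R^m$. We assume throughout that **$A$ is not Hurwitz**, since otherwise $K=0$ gives consensus. The functions $f_{i,k}$ are unknown, continuous and time-invariant, and they may all be different. Two classes are considered.

- **Class U (input uncertainties).** For known $\delta_{k,1}<\delta_{k,2}$ and all $z$,
$$(f_{i,k}(z)-\delta_{k,1}z)(f_{i,k}(z)-\delta_{k,2}z)\le0.\tag{3}$$

- **Class C (input constraints and uncertainties).** For known $\delta>0$ and $\kappa\ge2$, each $f=f_{i,k}$ satisfies, for all $z\ne0$,
$$0<zf(z)\le\delta z^2,\tag{4a}$$
$$|f(v)|\le\kappa|f(z)|\quad\text{if }|v|\le2|z|.\tag{4b}$$
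Only when $A$ has both a zero eigenvalue and a nonzero imaginary eigenvalue, we also require
$$|f(v)-f(z)|\le\kappa|f(z)|\,|v-z|/|z|\quad\text{if }|v-z|\le|z|.\tag{4c}$$

Class U is the class of [1]. For a typical member of class C, take a continuous $g$ in a sector $[\delta_1,\delta]$ with $\delta_1>0$, and clip its output to $[-\underline u,\bar u]$, where $\underline u,\bar u>0$. The resulting $f$ satisfies
$$\min\{\delta_1|z|,\underline u,\bar u\}\le|f(z)|\le\min\{\delta|z|,\max\{\underline u,\bar u\}\}.$$
Hence (4a) and (4b) hold if $\kappa\ge\max\{2\delta/\delta_1,\ \bar u/\underline u,\ \underline u/\bar u\}$. Condition (4c) holds if $g$ is also $\kappa\delta_1$-Lipschitz. No lower bound on the saturation levels is needed, and the levels of different actuators are unrelated.

Solutions of (2) exist for all $t\ge0$ but need not be unique. Put $D(x)=\max_{i,j}\|x_i-x_j\|$.

**Definition 1.** A gain $K$ achieves *robust consensus* for a class if $D(x(t))\to0$ for all nonlinearities in the class and all solutions of (2).

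- **Design problem.** For each class, decide whether such a gain exists and, if so, construct one.

## 3 Robust Consensus Analysis and Design

We work with the relative states, which obey
$$\dot\xi_i=A\xi_i+B\sum_j\ell_{ij}u_j.\tag{5}$$
If $\mathcal G$ has a spanning tree, $\|\xi\|$ and $D(x)$ are equivalent seminorms of $x$.

### 3.1 Input Uncertainties

Let $J=\{k:0\notin[\delta_{k,1},\delta_{k,2}]\}$, and let $B_J$ consist of the corresponding columns of $B$. For the design, we change the signs of a column and of its nonlinearities where necessary, so that the sectors with $k\in J$ lie in some $[\underline\delta,\bar\delta]\subset(0,\infty)$. Let $\hat B$ be a maximal linearly independent set of these columns. The rows of $K$ belonging to $\hat B$ form $\hat K$, and the other rows are set to zero.

**Theorem 1.** *A gain achieving robust consensus for class U exists if and only if $\mathcal G$ has a spanning tree and $(A,B_J)$ is stabilizable. In that case the LMI*
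$$\mathrm{sym}(AX)+\epsilon X-\hat B\hat B^T\preceq0,\qquad X\succ0,\tag{6}$$
*is feasible for some $\epsilon>0$. For any solution, put*
$$P=X^{-1},\quad H=(\hat B^TP\hat B)^{-1}\hat B^TP,\quad \beta=\|HAX^{1/2}\|+2\|P^{1/2}A\hat B\|/\underline\delta .$$
*Take $\gamma$ from Lemma 1 with $\theta=1$. If $0\le\alpha<\epsilon$ and*
$$c\gamma>\frac{\beta^2}{4(\epsilon-\alpha)}+\frac{\|HA\hat B\|}{\underline\delta}+\frac{\alpha\bar\delta}{2\underline\delta^2},\tag{7}$$
*then $\hat K=-cH$ makes $D(x(t))$ decay exponentially at a rate greater than $\alpha/2$.*

**Proof.** *Necessity.* Suppose that there is no spanning tree, and take the two isolated groups of Section 2.1. Since $f_{i,k}(0)=0$, there is a solution in which one group stays at $0$ and the other follows $e^{At}x_0$. As $A$ is not Hurwitz, consensus fails for some $x_0$.

If $(A,B_J)$ is not stabilizable, there is $w\ne0$ with $w^*A=sw^*$, $\mathrm{Re}\,s\ge0$ and $w^*B_J=0$. The choice $f_{i,k}\equiv0$ for $k\notin J$ is admissible. It makes $w^*(x_1-x_2)$ evolve as $e^{st}$, so consensus fails again.

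*Sufficiency.* The pair $(A,\hat B)$ is stabilizable, so $\mathrm{sym}(PA)-P\hat B\hat B^TP+I=0$ has a solution $P\succ0$. Its inverse satisfies (6) with $\epsilon=1/\|P\|$.

Now take any solution of (6), and define
$$y_i=H\xi_i,\qquad w_i=\xi_i-\hat By_i,\qquad \phi_{i,k}(y)=-f_{i,k}(-cy)/c .$$
Then $H\hat B=I$ and $\hat B^TPw_i=0$. Each $\phi_{i,k}$ lies in the sector $[\underline\delta,\bar\delta]$, so the vector $\phi_i=(\phi_{i,k}(y_{i,k}))_k$ satisfies $\|y_i\|\le\|\phi_i\|/\underline\delta$. From (5) and (6),
$$\frac{d}{dt}w_i^TPw_i=2w_i^TPA\xi_i\le-\epsilon w_i^TPw_i+2w_i^TPA\hat By_i,$$
$$\dot y_i=HAw_i+HA\hat By_i-c\sum_j\ell_{ij}\phi_j .$$
Consider
$$V=\sum_ip_i\Big(w_i^TPw_i+\sum_k\int_0^{y_{i,k}}\phi_{i,k}(v)\,dv\Big),$$
which lies between two positive multiples of $\|\xi\|^2$. The integrals for agent $i$ sum to at most $\bar\delta\|\phi_i\|^2/(2\underline\delta^2)$.

For each $k$, the vector $(y_{i,k})_i$ is in the range of $\mathcal L$, and $\phi_{i,k}$ preserves signs. Hence Lemma 1 applies to each channel with $d=1$. Writing $s_i=\|P^{1/2}w_i\|$, we obtain
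$$\dot V+\alpha V\le-\sum_ip_i\Big[(\epsilon-\alpha)s_i^2-\beta s_i\|\phi_i\|+\Big(c\gamma-\frac{\|HA\hat B\|}{\underline\delta}-\frac{\alpha\bar\delta}{2\underline\delta^2}\Big)\|\phi_i\|^2\Big].$$
By (7), the bracket is positive definite in $(s_i,\|\phi_i\|)$. Therefore $\dot V\le-\alpha'V$ for some $\alpha'>\alpha$. ∎

**Remark 1.** Since its condition is necessary, Theorem 1 supplies a gain whenever any sufficient test for class U does, including the main theorem of [1]. With $\alpha=0$, the gain does not depend on $\bar\delta$.

**Remark 2.** In [1], saturation is embedded in the sector $[0,1]$. Then $J$ is empty and, as $A$ is not Hurwitz, no gain is robust for that sector. Saturation therefore needs a finer description, which class C provides.

### 3.2 Input Constraints and Uncertainties

We first construct the gain. Let $A$ be neutrally stable and $(A,B)$ stabilizable. In suitable coordinates $A=\mathrm{diag}\{A_s,S\}$, with $A_s$ Hurwitz and $S$ skew-symmetric. The corresponding lower block $B_c$ of $B$ makes $(S,B_c)$ controllable.

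Let $\mathcal W_k$ be the reachable subspace of $S$ and the first $k$ columns of $B_c$, with $\mathcal W_0=\{0\}$. The subspaces $\mathcal X_k=\mathcal W_k\cap\mathcal W_{k-1}^\perp$ form an orthogonal $S$-invariant decomposition. Let $S_k$ be the restriction of $S$ to $\mathcal X_k$, and let $b_{kl}$ be the $\mathcal X_k$-component of column $l$ of $B_c$. Then $b_{kl}=0$ for $l<k$, and $(S_k,b_{kk})$ is controllable.

If $\mathcal X_k=\{0\}$, set row $k$ of $K_0$ to zero and ignore that input from now on. Otherwise, scale the coordinates of $\mathcal X_k$ by a common factor so that $b_k:=b_{kk}$ is a unit vector, and let row $k$ of $K_0$ apply $b_k^T$ to the $\mathcal X_k$-component of the state.

**Theorem 2.** *Fix $\delta>0$ and $\kappa\ge2$. The following statements are equivalent.*

*(a) Some gain achieves robust consensus for class C and ensures $D(x(t))\le C\,D(x(0))$ for all $t\ge0$, with $C$ independent of the nonlinearities and of the solution.*

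*(b) $\mathcal G$ has a spanning tree, $(A,B)$ is stabilizable, and $A$ is neutrally stable.*

*Under (b), there are $c^*,C>0$, depending only on $A,B,\mathcal L,\kappa$, such that $K=-(c/\delta)K_0$ satisfies (a) for every $c\in(0,c^*]$, and moreover*
$$\int_0^\infty\|u(t)\|\,dt\le C\,D(x(0)).\tag{8}$$
*If $A$ has no nonzero imaginary eigenvalue, every $c>0$ is allowed.*

The proof needs two lemmas about a single block. In them, $S$ is skew-symmetric, $(S,b)$ is controllable, $\|b\|=1$, and $\phi$ is continuous and satisfies (4a) with $\delta=1$ as well as (4b). The envelope $\sigma(r)=\max_{|v|\le r}|\phi(v)|$ is nondecreasing and positive for $r>0$, and
$$\sigma(r)\le r,\qquad \sigma(2|z|)\le\kappa|\phi(z)|\le\kappa\sigma(|z|).\tag{9}$$

Let $dU$ be the Haar probability measure on the closure of the group $\{e^{St}\}$. By the Kronecker–Weyl theorem, $\frac1T\int_0^T\psi(e^{St})dt\to\int\psi(U)dU$ for every continuous $\psi$. By the Arzelà–Ascoli theorem, this convergence is uniform on bounded equicontinuous families. Define
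$$\Phi(\xi)=\int\!\!\int_0^{b^TU\xi}\phi(v)\,dv\,dU,\qquad\text{so that}\qquad\nabla\Phi(\xi)=\int U^Tb\,\phi(b^TU\xi)\,dU.\tag{10}$$
The function $\Phi$ is $C^1$ and satisfies $\Phi(e^{St}\xi)=\Phi(\xi)$.

**Lemma 2.** *There is $\theta\in(0,1]$, depending only on $S,b,\kappa$, such that, with $r=\|\xi\|$,*
$$\|\nabla\Phi(\xi)\|\le\sigma(r),\qquad \xi^T\nabla\Phi(\xi)\ge\theta r\sigma(r),\qquad \frac{\theta}{2\kappa}r\sigma(r)\le\Phi(\xi)\le r\sigma(r).$$

**Proof.** The upper bounds follow from (10). The pair $(b^T,S)$ is observable, so $\int(b^TU\xi)^2dU\ge2\tau^2r^2$ for some $\tau>0$. Since $z=b^TU\xi$ satisfies $|z|\le r$, the set where $|z|\ge\tau r$ has measure at least $\tau^2$.

Choose an integer $l\ge1$ with $2^l\tau\ge1$. On that set, (9) gives $\sigma(r)\le\kappa^l|\phi(z)|$. Hence $\xi^T\nabla\Phi=\int z\phi(z)\,dU\ge\theta r\sigma(r)$ with $\theta=\tau^3\kappa^{-l}$. Finally,
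$$\Phi(\xi)\ge\int_{1/2}^1\xi^T\nabla\Phi(s\xi)\,ds\ge\tfrac12\theta r\sigma(r/2)\ge\frac{\theta}{2\kappa}r\sigma(r).\qquad∎$$

**Lemma 3.** *Let $\eta>0$. There is $T_0$, and for every integer $T\ge T_0$ there is $\rho>0$, both independent of $\phi$, with the following property. Suppose that $S$ is nonsingular or that $\phi$ satisfies (4c). If $y\in C^1[0,T]$, $r=\|y(0)\|>0$ and $\|\dot y\|\le\rho r$, then for all $s\in[0,T]$,*
$$\Big\|\frac1T\int_0^Te^{-St}b\,\phi(b^Te^{St}y(t))\,dt-\nabla\Phi(y(s))\Big\|\le\eta\,\sigma(2r).\tag{11}$$

**Proof.** Replace $y$ by $y/r$ and $\phi$ by $\phi(r\,\cdot)/\sigma(2r)$, which preserves (4c). Now $\|y(0)\|=1$, $|\phi|\le1$ on $[-2,2]$, and we must bound the left side of (11) by $\eta$. We will take $\rho\le1/(2T)$, so that $1/2\le\|y\|\le3/2$.

For $0<h\le1/2$, let $\phi_h(z)=\frac1h\int_0^h\phi(z+v)\,dv$. On $[-3/2,3/2]$ this function is bounded by $1$ and is $(2/h)$-Lipschitz. Moreover $\phi-\phi_h=E'$, where
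$$E(z)=-\frac1h\int_0^h\!\int_z^{z+v}\phi(w)\,dw\,dv,\qquad |E|\le h,\quad|E'|\le2.$$

Put $z(t)=b^Te^{St}y(t)$. We claim that there are $h,\rho_0>0$, independent of $\phi$, such that
$$\Big\|\int_{t_0}^{t_0+1}e^{-St}b\,E'(z(t))\,dt\Big\|\le\eta/4\tag{12}$$
for every $C^1$ curve with $1/2\le\|y\|\le3/2$ and $\|\dot y\|\le\rho_0$ on $[t_0,t_0+1]$.

To prove this, let
$$\omega(\tau)=\sup_{\|q\|=1}\mathrm{meas}\{t\in[0,1]:|b^Te^{St}q|\le\tau\}.$$
The measure is at most $\int_0^1 2\tau^2/(\tau^2+(b^Te^{St}q)^2)\,dt$. This integral is continuous in $q$ and decreases to zero with $\tau$, because $b^Te^{St}q$ is analytic and not identically zero. Dini's theorem gives $\omega(\tau)\to0$ as $\tau\to0$.

Suppose first that (4c) holds, and let $h,\rho_0\le\tau$. Then $|z(t)-b^Te^{St}y(t_0)|\le\tau$, so the set where $|z|\le\tau$ has measure at most $\omega(4\tau)$. Outside this set, $|E'(z)|\le\kappa h/\tau$. The left side of (12) is thus at most $2\omega(4\tau)+\kappa h/\tau$. Choose $\tau$ small, and then $h$.

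Suppose instead that $S$ is nonsingular. Put $w(t)=b^TSe^{St}y(t_0)$ and $\chi=w/(w^2+\tau^4)$. Then $|\dot z-w|\le(1+\|S\|)\rho_0$, and
$$E'(z)=\chi\frac{d}{dt}E(z)+\chi\,(w-\dot z)E'(z)+(1-\chi w)E'(z).$$
Both $\chi$ and $\dot\chi$ are bounded in terms of $\tau$ and $S$. After integrating the first term by parts, the first two terms therefore contribute at most $C_\tau(h+\rho_0)$ to (12). Also $0\le1-\chi w\le1$, with $1-\chi w\le\tau^2$ where $|w|\ge\tau$. So the third term contributes at most $2\tau^2+2\omega(2\|S^{-1}\|\tau)$. Choose $\tau$ small, and then $h$ and $\rho_0$. This proves (12).

Let $\rho\le\rho_0$. By (12), replacing $\phi$ by $\phi_h$ changes the time average in (11) by at most $\eta/4$. The same holds for the integral (10) giving $\nabla\Phi(y(s))$, since it is the limit of the time averages for the constant curve $y(s)$.

With $\phi_h$ in place, replacing $y(t)$ by $y(s)$ costs at most $2\rho T/h$. Lastly, the functions $U\mapsto U^Tb\,\phi_h(b^TUq)$, over all normalized $\phi$ and $\|q\|\le3/2$, form a bounded equicontinuous family. Their time averages are within $\eta/4$ of their Haar integrals once $T\ge T_0$. Taking $\rho=\min\{\rho_0,1/(2T),\eta h/(8T)\}$ completes the proof. ∎

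**Proof of Theorem 2.** Assume (a). The spanning tree and stabilizability follow as in Theorem 1, now with $w^*B=0$. Class C contains $f(z)=\varepsilon z$ for all $\varepsilon\in(0,\delta]$. Letting $\varepsilon\to0$ at fixed $t$ gives $D((I\otimes e^{At})x(0))\le C\,D(x(0))$, so $\|e^{At}\|\le C$. This proves (b).

Now assume (b). The constants $C_1,C_2,\dots,\gamma_0,\gamma_1$ below depend only on $A,B,\mathcal L,\kappa$.

*Step 1: The Lyapunov function.* Let $\xi_{i,k}$ be the $\mathcal X_k$-component of $\xi_i$, and put $\phi_{i,k}(v)=-f_{i,k}(-cv/\delta)/c$. These functions belong to class C with $\delta=1$, and $u_{i,k}=-c\,\phi_{i,k}(b_k^T\xi_{i,k})$. Define $\sigma_{i,k}$ and $\Phi_{i,k}$ from $(S_k,b_k,\phi_{i,k})$ as above, and set
$$y_{i,k}=e^{-S_kt}\xi_{i,k},\qquad v_{i,k}=e^{-S_kt}b_k\,\phi_{i,k}(b_k^T\xi_{i,k}),\qquad g_{i,k}=\nabla\Phi_{i,k}(y_{i,k}),$$
$$\mu_k=\max_i\sigma_{i,k}(\|\xi_{i,k}\|),\qquad\mu=\max_k\mu_k.$$
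Then $\|v_{i,k}\|,\|g_{i,k}\|\le\mu_k$. Since $b_{kl}=0$ for $l<k$, equation (5) gives
$$\dot y_{i,k}=-c\sum_j\ell_{ij}v_{j,k}+c\,e_{i,k},\qquad\|e_{i,k}\|\le C_1\sum_{l>k}\mu_l,\qquad\|\dot y_{i,k}\|\le C_1c\mu.\tag{13}$$

Take the smallest $\theta$ of Lemma 2 over the blocks, and the corresponding $p_i,\gamma$ of Lemma 1. The vector $(y_{i,k})_i$ lies in the range of $\mathcal L\otimes I$. By Lemma 2, the $g_{i,k}$ satisfy the hypotheses of Lemma 1 and $\max_i\|g_{i,k}\|\ge\theta\mu_k$. Hence
$$\sum_{i,j}p_i\ell_{ij}g_{i,k}^Tg_{j,k}\ge2\gamma_1\mu_k^2,\qquad 2\gamma_1=\gamma\theta^2\min_ip_i .$$
Let $V_k=\sum_ip_i\Phi_{i,k}(\xi_{i,k})=\sum_ip_i\Phi_{i,k}(y_{i,k})$. By (13) and Young's inequality,
$$\dot V_k\le c\Big(-\gamma_1\mu_k^2+C_2\sum_{l>k}\mu_l^2+\mathcal E_k\Big),\qquad \mathcal E_k=\sum_{i,j}p_i\ell_{ij}\,g_{i,k}^T(g_{j,k}-v_{j,k}).$$
Define recursively $q_l=1+(C_2/\gamma_1)\sum_{k<l}q_k$. Then $V=\sum_kq_kV_k$ and $\mathcal E=\sum_kq_k\mathcal E_k$ satisfy
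$$\dot V\le-c\gamma_1\mu^2+c\,\mathcal E.\tag{14}$$
From now on, $a$ and $a'$ denote pairs $(i,k)$.

*Step 2: Slow variation of $\mu$.* Suppose that $C_1cT\le1/4$, and let $\bar\mu=\max_{[0,T]}\mu$. For $s,t\in[0,T]$, (13) gives
$$\|y_a(t)\|\le\|y_a(s)\|+\bar\mu/4\le\max\{2\|y_a(s)\|,\bar\mu/2\}.$$
Apply $\sigma_a$, use (9), and maximize over $a$ and $t$. This gives $\bar\mu\le\max\{\kappa\mu(s),\bar\mu/2\}$, and therefore
$$\mu(t)\le\kappa\mu(s)\qquad\text{for all }s,t\in[0,T].\tag{15}$$

*Step 3: Decrease over a time window.* Put $\gamma_0=\gamma_1/(2\kappa^2)$. We choose $T$ and $c^*$ so that
$$V(T)-V(0)\le-\gamma_0\,cT\mu(0)^2.\tag{16}$$

If $A$ has no nonzero imaginary eigenvalue, then all $S_k=0$, so $g_a=v_a$ and $\mathcal E=0$. For any $c>0$, take $T=1/(4C_1c)$. Then (14) and (15) give (16).

Otherwise, either (4c) holds or all $S_k$ are nonsingular, so Lemma 3 applies to every block. Put
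$$C_3=3\kappa^2\sum_kq_k\sum_{i,j}p_i|\ell_{ij}|,\qquad\eta=\gamma_0/C_3 .$$
Fix $T$ and $\rho$ for which Lemma 3 holds for all blocks. Then fix $c^*$ so that
$$C_1c^*T\le1/4,\qquad 2C_1c^*(T+1/\rho)\le\eta .$$
Let $c\le c^*$. If $\mu(0)=0$, then (16) follows from (15), so assume $\mu(0)>0$. Writing $\bar v_a$ for the mean of $v_a$ on $[0,T]$, we claim that
$$\|\bar v_a-g_a(s)\|\le\eta\kappa\mu(0)\qquad\text{for all }s\in[0,T].\tag{17}$$

By (13) and (15), $\|\dot y_a\|\le C_1c\kappa\mu(0)$. If this bound is at most $\rho\|y_a(0)\|$, then (17) follows from Lemma 3 and (9). If not, then throughout the window
$$\|y_a\|\le C_1c\kappa\mu(0)(T+1/\rho)\le\eta\kappa\mu(0)/2.$$
Since $\sigma_a(r)\le r$, both $\|v_a\|$ and $\|g_a\|$ obey the same bound, and (17) follows again.

Next,
$$\int_0^Tg_a^T(g_{a'}-v_{a'})\,dt=\int_0^T(g_a-\bar v_a)^T(g_{a'}-v_{a'})\,dt+\bar v_a^T\int_0^T(g_{a'}-\bar v_{a'})\,dt .$$
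By (15) and (17), this has absolute value at most $3\eta\kappa^2T\mu(0)^2$. Hence $\int_0^T\mathcal E\,dt\le\gamma_0T\mu(0)^2$. Also $\gamma_1\mu(t)^2\ge2\gamma_0\mu(0)^2$ by (15). Integrating (14) proves (16).

*Step 4: A uniform bound on the control effort.* Let $r_a=\|\xi_a\|$, and let $[\nu]$ denote evaluation at time $\nu T$. By time invariance, (15) and (16) hold on every window. With $h_\nu=cT\mu[\nu]$,
$$V[\nu]-V[\nu+1]\ge\gamma_0h_\nu\,\mu[\nu],\qquad r_a[\nu+1]\le r_a[\nu]+C_1\kappa h_\nu.\tag{18}$$
By Lemma 2, for some $C_4\ge1$,
$$C_4^{-1}\max_ar_a\sigma_a(r_a)\le V\le C_4\max_ar_a\sigma_a(r_a).\tag{19}$$

Assign each $\nu$ with $\mu[\nu]>0$ to one index $a$ attaining the maximum in (19), and let $I_a$ be the set assigned to $a$. For nonempty $I_a$, put $\nu_a=\min I_a$ and $R_a=r_a[\nu_a]$. The sequence $V[\nu]$ is nonincreasing, so (19) gives
$$r_a[\nu]\,\sigma_a(r_a[\nu])\le C_4^2R_a\sigma_a(R_a)\qquad(\nu\in I_a).$$
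As $\sigma_a$ is nondecreasing, $0<r_a[\nu]\le C_4^2R_a$ on $I_a$.

Fix $R>0$ and consider those $\nu\in I_a$ with $r_a[\nu]\in(R/2,R]$. For them,
$$\mu[\nu]\ge\sigma_a(R)/\kappa,\qquad V[\nu]\le C_4R\sigma_a(R).$$
The decrements of $V$ at these $\nu$ sum to at most the value of $V$ at the first of them. The unknown factor $\sigma_a(R)$ therefore cancels in (18), and the corresponding $h_\nu$ sum to at most $\kappa C_4R/\gamma_0$. Summing over $R=2^{-l}C_4^2R_a$, $l\ge0$, yields
$$\sum_{\nu\in I_a}h_\nu\le C_5R_a .$$

Let $r_0=\max_ar_a[0]$. Every $\nu<\nu_a$ with $h_\nu>0$ belongs to some $I_{a'}$ with $\nu_{a'}<\nu_a$. So (18) gives
$$R_a\le r_0+C_1\kappa C_5\sum_{a':\,\nu_{a'}<\nu_a}R_{a'} .$$
Induction in the order of the $\nu_a$ shows that $R_a\le(1+C_1\kappa C_5)^{Nm}r_0$. Consequently $\sum_\nu h_\nu\le C_6D(x(0))$. On window $\nu$ we have $|u_a|\le c\kappa\mu[\nu]$, which proves (8).

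*Step 5: Consensus.* Since $h_\nu\to0$, (15) gives $\mu(t)\to0$. Each $\sigma_a$ is nondecreasing and positive away from zero, so $\xi_a(t)\to0$. The remaining components of $\xi$ obey a Hurwitz system with integrable input, and also tend to zero. Thus consensus is reached. The overshoot bound follows from the variation of constants formula for $x_i-x_j$, neutral stability, and (8). ∎

**Remark 3.** If $m=1$ and $\mathcal L$ has a nonreal eigenvalue $\lambda$, the overshoot requirement can be deleted from (a). Indeed, consensus for $f(z)=\varepsilon z$ requires $A+\varepsilon\lambda BK$ to be Hurwitz for all small $\varepsilon>0$. So $A$ has no eigenvalue with positive real part.

Suppose that $A$ has an imaginary eigenvalue $s_0$ of multiplicity $l\ge2$. The characteristic polynomial $\det(sI-A)-\varepsilon\lambda K\,\mathrm{adj}(sI-A)B$ cannot vanish at $s_0$. It therefore has roots $s_0+(\varepsilon\lambda\zeta)^{1/l}(1+o(1))$, one for each branch, where $\zeta\ne0$ does not depend on $\lambda$. Stability forces $l=2$ and $\lambda\zeta<0$. Likewise $\bar\lambda\zeta<0$, which is impossible. Hence $A$ is neutrally stable.

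The next result shows that time invariance is essential in Theorem 2.

**Proposition 1.** *Consider eight agents with $A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $B=\begin{bmatrix}1\\0\end{bmatrix}$ on the directed cycle $\xi_i=x_i-x_{i+1}$, with indices modulo 8. For every $K$ and $\delta>0$ there are smooth periodic gains $d_i(t)\in(0,\delta]$ for which $u_i=d_i(t)z_i$ fails to give consensus.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, so that $\dot x_i=\mathrm ix_i+u_i$ and $z_i=\mathrm{Re}(k\xi_i)$ for some $k\in\mathbb C$. The case $k=0$ is trivial. For signs $s_1,s_2$, put
$$\lambda=\tfrac k2\,(1-e^{\mathrm is_2\pi/4})(1-0.45\,\mathrm is_1).$$
The four arguments of $\lambda/k$ are $\pm67.5^\circ\pm\arctan0.45$, or about $\pm43.3^\circ$ and $\pm91.7^\circ$. They lie in no closed half-plane, so some choice of signs gives $\mathrm{Re}\,\lambda>0$.

Let $\Omega=\mathrm{Im}\,\lambda$, and set
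$$\vartheta_i=(1+\varepsilon\Omega)t+s_2\pi i/4,\qquad d_i=\varepsilon(1+0.9s_1\sin2\vartheta_i),\qquad w_i=e^{-\mathrm i\vartheta_i}k\xi_i .$$
Then
$$\dot w_i=-\mathrm i\varepsilon\Omega w_i+k\big(e^{-\mathrm i\vartheta_i}u_i-e^{\mathrm is_2\pi/4}e^{-\mathrm i\vartheta_{i+1}}u_{i+1}\big).$$
This is a real-linear periodic system with coefficients of order $\varepsilon$. It evolves on the subspace $\sum_ie^{\mathrm is_2\pi i/4}w_i=0$, which expresses $\sum_i\xi_i=0$ and contains $\mathbf 1$.

For fixed $w_i$, the mean of $e^{-\mathrm i\vartheta_i}u_i$ is $\frac\varepsilon2(w_i-0.45\,\mathrm is_1\bar w_i)$. Hence the averaged operator $\varepsilon M$ satisfies $M\mathbf 1=(\mathrm{Re}\,\lambda)\mathbf 1$. The monodromy operator is $I+2\pi\varepsilon M+O(\varepsilon^2)$, so it has an eigenvalue of modulus greater than one for small $\varepsilon$. ∎

**Remark 4.** For this network, no positive definite quadratic function of $\xi$ is nonincreasing for all members of class C. Such a function would also be nonincreasing under the gains $d_i(t)$, whereas the proof gives unbounded solutions for every $K\ne0$. (For $K=0$ such functions exist, but there is no consensus.)

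## 4 Numerical Example

The gains in this section are computed by hand from the theorems.

### 4.1 Consensus under Input Constraints

The room temperature model $10/(s(50s+1))$ of [1] has the realization
$$A=\begin{bmatrix}0&1\\0&-0.02\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.2\end{bmatrix}.$$
Here $K_0=[0.1,\ 5]$, since $K_0A=0$ and $K_0B=1$. The input limits $[-0.2,0.1]$ and the sector $[0.7,1.2]$ were considered separately in [1]. Their combination belongs to class C with $\delta=1.2$ and $\kappa=24/7$.

By Theorem 2, every positive multiple of $-K_0$ gives global consensus for any number of rooms on any graph with a spanning tree. This remains true if the limits of each room are multiplied by an arbitrary unknown positive factor.

### 4.2 Consensus under Input Uncertainties

For single integrators with $0<\delta_1<\delta_2$ on a connected undirected graph, a Schur complement shows that the LMIs of [1] require
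$$1-(\delta_1+\delta_2)s+\tfrac14(\delta_2-\delta_1)^2s^2<0$$
at $s=-\lambda_2Y/Z$ and $s=-\lambda_NY/Z$. Here $Y,Z$ are the LMI variables, and $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Thus feasibility requires
$$\frac{\lambda_N}{\lambda_2}<\Big(\frac{\sqrt{\delta_2}+\sqrt{\delta_1}}{\sqrt{\delta_2}-\sqrt{\delta_1}}\Big)^2 .$$
For the sector $[0.7,1.2]$, the right side is about $55.7$. An unweighted path has $\lambda_N/\lambda_2=\cot^2(\pi/(2N))$, so those LMIs are infeasible for $N\ge12$. Condition (7) with $\alpha=0$ accepts every $c>0$.

Next, take three double integrators on the unbalanced graph
$$\mathcal L=\begin{bmatrix}1&0&-1\\-1&1&0\\-1&-1&2\end{bmatrix},\qquad p=(2,1,1).$$
For $d=1$, the $g_i$ in Lemma 1 cannot all have the same strict sign, so $(\sum_ig_i)^2\le2\|g\|^2$. The left side of (1) is then at least $\frac12\sum_{i<j}(g_i-g_j)^2\ge\frac12\|g\|^2$. Hence $\gamma=1/4$ can be used in Theorem 1.

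The LMI (6) holds with $\epsilon=1$ and $X=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$, which gives $H=[0.5,\ 1]$. For $\underline\delta=0.7$ and $\alpha=0$, condition (7) holds when $c\ge14.2$. Therefore $K=-[7.5,\ 15]$ gives exponential consensus for every sector $[0.7,\delta_2]$, however large $\delta_2$ is.

## 5 Conclusion

For non-Hurwitz agents on a fixed directed graph, we have characterized when a static gain gives robust consensus under the sector uncertainties of [1]. For class C, which combines uncertainty with saturation, we have characterized when it does so with uniformly bounded overshoot. Neither result requires the graph to be balanced.

Some questions remain. For oscillatory agents, the bound $c^*$ depends on the graph and is not given in closed form. We also do not know whether the doubling condition (4b), or condition (4c) in the one case where it is imposed, can be removed.
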